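# How Much Better Than Guessing Is One Attention Layer? A Case Study on In-context Question Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zou (2024) proved that a single-layer attention-only transformer must make a mistake on in-context question answering, and they observed that trained models only guess. We ask how accurate such a layer can be. With $k$ question-answer pairs, guessing has accuracy $1/k$. We prove that the best accuracy of a ReLU attention layer with unlimited heads, width and precision is $\Theta(\log k/k)$. With $m\le k$ softmax heads it is $m/k$, up to logarithmic factors. Both rates depend on the response sign that ends the prompt. Without this token, the best ReLU accuracy is $\Theta(1/\sqrt k)$, and two softmax heads solve the task exactly.

## 1 Introduction

Retrieving an answer from the context is the standard example of a task that separates one attention layer from two. In the version of Chen and Zou (2024), the model reads a prompt such as `a=1 b=2 a=` and must output `1`. Two layers suffice. For one ReLU layer, they find four prompts whose outputs are linearly dependent, so that at least one of the four is answered incorrectly.

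That argument leaves a wide gap. It allows a constant accuracy for every number $k$ of pairs, while their experiments suggest the chance level $1/k$. Neither is the truth. Our contributions are as follows.

- We determine the optimal accuracy in their model up to absolute constants: it is $\Theta(\log k/k)$. The upper bound is our main result. The matching construction runs a binary search inside the final argmax.
- We prove that $m\le k$ softmax heads have optimal accuracy between $\Omega(m/k)$ and $O(m\log^4k/k)$, at unlimited width and precision. For this task, this settles up to logarithmic factors the multi-head case that they left open.
- We show that deleting the last token of the prompt changes both rates polynomially. We also show that the cross-entropy loss drives a ReLU layer toward the uniform guess, which agrees with their experiments.

| Optimal accuracy of one layer | Prompt ends with the response sign | Prompt ends with the query |
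|---|---|---|
| ReLU, unlimited heads | $\Theta(\log k/k)$ | $\Theta(1/\sqrt k)$ |
| Softmax, $2\le m\le k$ heads | $\widetilde\Theta(m/k)$ | $1$ |

## 2 Related Work

**Limitations that depend on model size.** Communication arguments show that one layer needs a large product of heads, width and precision for induction heads (Sanford et al., 2024) and dictionary lookup (Hampe et al., 2026). Peng et al. (2024) give an average-case bound of this kind for function composition. Kozachinskiy et al. (2025) allow infinite precision by counting sign patterns. These results permit an MLP, which ours do not, but they impose no restriction once the width is large. Dooley et al. (2026) note that the hardness of indexing depends on a trailing blank token.

**Limitations at unlimited width.** The additive form of a one-layer model appears in Elhage et al. (2021) and underlies the dependent sequences of Chen and Zou (2024). Rajaraman et al. (2026) prove width-free lower bounds on the number of softmax heads for parity and multi-hop induction. These theorems concern exact computation. We know of no earlier width-free bound showing that the accuracy on this task tends to zero.

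**Tools.** Lemma B.2 is the classical cyclic monotonicity argument (Rockafellar, 1966). The count in Theorem 5.4 adapts the first-moment bounds of Hammersley (1972) and Kingman (1973) for longest increasing subsequences. We borrow the idea of containers from Balogh et al. (2015) and Saxton and Thomason (2015), and binary search over prefix lengths from Willard (1983). Two entropy steps follow the proofs of Shearer's inequality (Chung et al., 1986) and of entropy contraction (Cryan et al., 2021). All of these steps are proved below in the form we need.

## 3 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and $(k)_j=k!/(k-j)!$. The set of permutations of $[k]$ is $\mathfrak S_k$. Entropy $H$ and mutual information $I$ use natural logarithms. Throughout, $k\ge2$ and all implied constants are absolute.

### 3.1 Attention-only Transformers

Let $\mathbf x_1,\dots,\mathbf x_n$ be the embedded input. A single layer with $m$ heads, followed by a linear classifier, outputs the logits

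$$\mathbf o=\mathbf W_O\Big(\mathbf x_n+\sum_{i=1}^m\sum_{j=1}^n\alpha_{ij}\mathbf W_{V_i}\mathbf x_j\Big).$$

The weights $\alpha_{ij}$ come from the scores $\mathbf x_j^\top\mathbf W_{QK_i}\mathbf x_n$, either by ReLU, as in Chen and Zou (2024), or by a softmax over $j$. The prediction is the label with the largest logit. Ties are broken in a fixed order.

In our upper bounds, $\mathbf x_j$ may be any function of the $j$-th token and of $j$. Our constructions use the embedding of Chen and Zou: a one-hot token, a one-hot position and zero padding.

## 4 The In-context Question Answering Task

Fix disjoint question and answer vocabularies, indexed by $[n_q]$ and $[n_a]$, where $n_q,n_a\ge k$. Draw distinct questions $Q_1,\dots,Q_k$, distinct answers $A_1,\dots,A_k$ and an index $c\in[k]$. The three choices are uniform and independent. The query is $y=Q_c$ and the target label is $A_c$. With response sign $\mathbf r$, the **standard prompt** is

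$$(Q_1,\mathbf r,A_1,\dots,Q_k,\mathbf r,A_k,\;y,\mathbf r).$$

This is the uniform distribution on the dataset $\mathcal D^{(k)}_{\texttt{IC-QA}}$ of Chen and Zou. The **query-last prompt** omits the final $\mathbf r$. **Accuracy** is the probability of predicting $A_c$.

## 5 Main Results

All results hold uniformly over $n_q,n_a\ge k$.

### 5.1 A Single Layer Beats Guessing by Exactly a Logarithmic Factor

We begin with the negative result.

**Theorem 5.1.** *On standard prompts, every single-layer ReLU transformer has accuracy $O(\log k/k)$. The same holds for a single softmax head.*

The proof uses only that each logit is a sum of three functions: one of the query, one of the question list and one of the answer list. We remove labels in $O(\log k)$ rounds, halving a scale parameter in each round. An entropy potential shows that an average round removes only $O(1)$ correct answers out of $k$. The details are in Appendix C.1.

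The logarithm is necessary.

**Theorem 5.2.** *On standard prompts, some single-layer ReLU transformer has accuracy $\Omega(\log k/k)$.*

The construction divides an initial part of the context into $\Theta(\log k)$ blocks of growing length. In a block of length about $M$, it bets that the queried answer is congruent to its question modulo $M$. Each such bet is worth a constant number of correct answers. The difficulty is to decide which bet applies, since the layer cannot locate the query. We make this decision by a binary search encoded in the logits (Appendix C.2).

### 5.2 Softmax Accuracy Is Nearly Linear in the Number of Heads

Several softmax heads destroy the additive form, because their denominators differ. Even so, each head buys only a polylogarithmic number of correct answers.

**Theorem 5.3.** *Let $1\le m\le k$. On standard prompts, every single-layer transformer with $m$ softmax heads has accuracy $O(m\log^4k/k)$, and some such transformer has accuracy $\Omega(m/k)$.*

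Constant accuracy therefore requires $\Omega(k/\log^4k)$ heads, however wide they are. The idea is that a more accurate model would let us locate many questions from the logits of a few random labels. Those logits have too few comparison patterns to carry this information (Appendix D).

### 5.3 Removing the Response Sign Changes the Rates

**Theorem 5.4.** *On query-last prompts, every single-layer ReLU transformer has accuracy at most $2.49/\sqrt k$, and some such transformer has accuracy at least $(1-e^{-1}-o(1))/\sqrt k$. The upper bound also holds for a single softmax head. Two softmax heads attain accuracy $1$.*

Here the layer can locate the query, so only the step from a position to its answer remains hard. The correctly answered positions then obey the same counting bound as an increasing subsequence of a random permutation (Appendix E).

### 5.4 Cross-Entropy Prefers Guessing

**Proposition 5.5.** *For either prompt format, the expected cross-entropy of a single-layer ReLU transformer equals*

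$$\ln k+\mathbb E\,\mathrm{KL}\big(\mathrm{Unif}\{A_1,\dots,A_k\}\,\big\|\,\mathrm{softmax}(\mathbf o)\big).$$

Lowering this loss is thus the same as moving the predicted distribution toward the uniform guess. The proof is in Appendix F.

## 6 Discussion

On standard prompts, two ReLU layers answer all $k$ questions, while the best single layer answers $\Theta(\log k)$ of them on average. The upper bounds in Theorems 5.1 and 5.3 also cover the in-context template matching task of Chen and Zou. After conditioning on the substitution maps, the templates play the role of the questions and the proofs are unchanged.

Theorems 5.1 and 5.2 determine an order of growth, and their constants are far from practical. For moderate $k$ the useful bound is $2.49/\sqrt k$, whose proof covers both formats. We have not closed the $\log^4k$ gap for softmax attention, and our upper bounds do not cover an MLP after the attention layer.

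## References

- J. Balogh, R. Morris, W. Samotij (2015). Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28.
- X. Chen, D. Zou (2024). What can transformer learn with varying depth? Case studies on sequence learning tasks. arXiv:2404.01601.
- F. Chung, R. Graham, P. Frankl, J. Shearer (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43.
- M. Cryan, H. Guo, G. Mousa (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.* 49.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay (2026). VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
- N. Elhage et al. (2021). A mathematical framework for transformer circuits. *Transformer Circuits Thread*.
- P. Goldberg, M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
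- J. Hammersley (1972). A few seedlings of research. *Proc. Sixth Berkeley Symposium*.
- A. Hampe, L. Strobl, D. Angluin, R. Frank (2026). Concise one-layer transformers can perform dictionary lookup. arXiv:2503.22076.
- J. Kingman (1973). Subadditive ergodic theory. *Ann. Probab.* 1.
- A. Kozachinskiy et al. (2025). Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215.
- B. Peng, S. Narayanan, C. Papadimitriou (2024). On limitations of the transformer architecture. arXiv:2402.08164.
- R. Rajaraman, R. Sundaram, A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- R. T. Rockafellar (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17.
- C. Sanford, D. Hsu, M. Telgarsky (2024). One-layer transformers fail to solve the induction heads task. arXiv:2408.14332.
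- D. Saxton, A. Thomason (2015). Hypergraph containers. *Invent. Math.* 201.
- D. Willard (1983). Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. *Inform. Process. Lett.* 17.

## Organization of the Appendix

- A: Useful Transformer Constructions
- B: Structure of a Single Attention Layer
- C–F: Proofs for Sections 5.1–5.4

## A Useful Transformer Constructions

The following lemma uses the instructive and constrained attention of Chen and Zou.

**Lemma A.1.** *A ReLU layer can output any finite sum of terms of the following two kinds:*

1. *$\varphi(\text{token } j)$, where $\varphi$ is any map into $\mathbb R^{n_a}$;*
2. *$\mathbf v\cdot\mathbf 1[\text{token } j=\text{last token}]$, where $\mathbf v\in\mathbb R^{n_a}$.*

*Proof.* Use one head per term. All heads write into $n_a$ padding coordinates, which the classifier reads. For the first kind, use the position codes to give score $1$ to position $j$ and $0$ to the others, and let the value matrix apply $\varphi$. For the second kind, let the score be the inner product of the token codes, minus $1$ at every position other than $j$. Let the value matrix send the code of position $j$ to $\mathbf v$. ∎

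## B Structure of a Single Attention Layer

For every accuracy upper bound, we condition on the sets $\{Q_i\}$ and $\{A_i\}$ and identify each with $[k]$. We delete all other labels, which cannot reduce accuracy. An input is then a uniform triple $(\sigma,\tau,c)\in\mathfrak S_k\times\mathfrak S_k\times[k]$, with query $y=\sigma(c)$ and target $\tau(c)$. From now on, "position" in these proofs means the index of a pair.

**Lemma B.1.** *For ReLU attention or a single softmax head, there are functions $f,g,h$ such that the prediction on a standard prompt is the unique maximizer over $a$ of*

$$f(y,a)+g(\sigma,a)+h(\tau,a).\tag{1}$$

*For query-last prompts, the same holds with an expression of the form*

$$g(y,\sigma,a)+h(y,\tau,a).\tag{2}$$

*Proof.* Each summand of a ReLU layer depends only on one input token and the last token. Group the summands accordingly. For one softmax head, first multiply all logits by the positive denominator. Since there are finitely many inputs, a sufficiently small function of $a$ added to $h$ implements the tie-breaking. ∎

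Let $W$ be a finite set and let $F:W\times[k]\to\mathbb R$. Call a map $\lambda:W\to[k]$ **realizable** if there is $p\in\mathbb R^k$ such that, for every $w$, the label $\lambda(w)$ is the unique maximizer of $F(w,\cdot)+p(\cdot)$.

**Lemma B.2.** *Two realizable maps that take each value equally often are equal.*

*Proof.* Suppose $\lambda\ne\lambda'$. Sum the optimality inequalities for $\lambda$ over $W$. The terms involving $p$ cancel, leaving $\sum_wF(w,\lambda(w))>\sum_wF(w,\lambda'(w))$. Exchanging the two maps gives the opposite inequality. ∎

## C Proofs for Section 5.1

### C.1 Proof of Theorem 5.1

Give each point of $\Omega=\mathfrak S_k\times[k]$ mass $1/k!$, and call this measure $\mu$. Define

$$G_a(\tau)=\{(\sigma,c):\tau(c)=a\text{ and the prediction on }(\sigma,\tau,c)\text{ is }a\},\qquad\beta_a(\tau)=\mu(G_a(\tau)).$$

For fixed $\tau$ these sets are disjoint, and $\beta_a\le1$. The accuracy is $\frac1k\mathbb E_\tau\sum_a\beta_a$. For $T\subseteq[k]$, put $G_T(\tau)=\bigcup_{a\in T}G_a(\tau)$. Write $\pi=\tau^{-1}$, and write $\pi_Z$ for its restriction to a set $Z$ of labels.

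We first find, for each label set, a small container that holds all but constant mass of its successes, whatever $\tau$ is.

**Lemma C.1 (Containers).** *For every $T\subseteq[k]$ there is $U(T)\subseteq\Omega$ such that $\mu(U(T))\le4|T|$ and $\mu(G_T(\tau)\setminus U(T))\le4$ for every $\tau$.*

*Proof.* We may assume $s=|T|\ge1$. We claim that, for any $\tau_1,\dots,\tau_s$,

$$\mu\Big(\bigcup_{i\le s}G_T(\tau_i)\Big)<4s.\tag{3}$$

Let $L(\sigma)$ count the positions $c$ for which $(\sigma,c)$ is in this union. The left side of (3) is $\mathbb E_\sigma L$. Given $j$ such positions, record three things:

- the set of their questions $y=\sigma(c)$;
- for each of these questions, an index $i$ with $(\sigma,c)\in G_T(\tau_i)$;
- the multiset of the $j$ labels $\tau_i(c)\in T$.

There are at most $\binom kj s^j2^{j+s}$ records. Apply Lemma B.2 with $F((y,i),a)=f(y,a)+h(\tau_i,a)$ and $p=g(\sigma,\cdot)$. It shows that the record alone determines the label $a$ of each recorded question, and hence its position $\tau_i^{-1}(a)$. So a record determines $j$ values of $\sigma$, which a uniform $\sigma$ takes with probability $1/(k)_j$. Therefore

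$$\mathbb E\binom Lj\le\frac{s^j2^{j+s}}{j!},\qquad\mathbb E\,2^L=\sum_j\mathbb E\binom Lj\le2^se^{2s}.$$

Jensen's inequality gives $\mathbb EL\le(1+2/\ln2)s<4s$, proving (3).

Now start with $U=\emptyset$. While some $\tau$ has $\mu(G_T(\tau)\setminus U)>4$, add $G_T(\tau)$ to $U$. By (3), this process stops after fewer than $s$ additions, with $\mu(U)<4s$. ∎

Next, labels that succeed inside a container have few possible positions.

**Lemma C.2.** *Let $Z\subseteq T$ and $N>0$. Consider all $\tau$ such that $\mu(G_a(\tau)\cap U(T))\ge1/(2N)$ for every $a\in Z$. Among them, $\pi_Z$ takes at most $N^{|Z|}e^{8|T|}$ values.*

*Proof.* Put $z=|Z|$, and choose one $\tau$ for each value of $\pi_Z$. For each chosen $\tau$, consider the tuples in $\prod_{a\in Z}(G_a(\tau)\cap U(T))$. There are at least $(k!/(2N))^z$ of them, and each has distinct entries.

Apply Lemma B.2 with $F((\sigma,c),a)=f(\sigma(c),a)+g(\sigma,a)$ and $p=h(\tau,\cdot)$. Each label in $Z$ is used once, so the unordered set of entries determines the label of every entry. It therefore determines the tuple. It also determines $\pi_Z$, since the entry labeled $a$ has second coordinate $\pi(a)$.

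The total number of tuples is thus at most $|U(T)|^z/z!$. Hence the number of values of $\pi_Z$ is at most

$$N^z\,\frac{(2\mu(U(T)))^z}{z!}\le N^ze^{8|T|}.\qquad∎$$

**Removing labels.** Fix $\tau$. Call $a\in T$ **exposed in $T$** if $\mu(G_a\setminus U(T))>\beta_a/2$. By Lemma C.1, the labels exposed in $T$ have total $\beta$-mass at most $8$.

Given a set $S$, form $T\subseteq S$ by keeping each label independently with probability $1/6$. Call $a\in S$ **fragile in $S$** if, conditional on $a\in T$, it is exposed in $T$ with probability greater than $1/2$. Averaging the previous bound over $T$ gives

$$\sum_{a\text{ fragile in }S}\beta_a\le96.\tag{4}$$

Put $N_t=k2^{-t}$ and $S_0=[k]$, and define

$$S_{t+1}=\{a\in S_t:\ \beta_a\ge1/N_{t+1}\text{ and }a\text{ is not fragile in }S_t\}.$$

For $D=\lfloor\log_2k\rfloor+1$ we have $N_D<1$, so $S_D=\emptyset$. By (4),

$$\sum_a\beta_a\le\sum_{t<D}\Big(96+\frac{2|S_t|}{N_t}\Big).\tag{5}$$

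Now let $\tau$ be uniform, so that the sets $S_t$ are random. Define the potential

$$\Phi_t=\max_X\big\{H(\pi_X\mid S_t,X)-\mathbb E|X|\ln N_t\big\},$$

where $X$ ranges over the finitely many functions of $\tau$ with $X\subseteq S_t$. The choice $X=\emptyset$ gives $\Phi_t\ge0$. Since $N_0=k$, we have $\Phi_0=0$.

**Lemma C.3.** *For every $t\ge 0$,* $\ \mathbb E|S_t|+2\Phi_{t+1}\le\Phi_t+7e^{57}N_t$.

*Proof.* Write $S,N,\Phi$ for the objects at time $t$, and $S',N',\Phi'$ for those at time $t+1$. Let $B=S\setminus S'$, and let $X\subseteq S'$ attain $\Phi'$. Let $\chi:[k]\to[6]$ be a uniform coloring independent of $\tau$. Put $B_i=B\cap\chi^{-1}(i)$ and $\mathcal C=(S',X,\chi)$. Then

$$H(\pi_X\mid\mathcal C)=H(\pi_X\mid S',X)=\Phi'+\mathbb E|X|\ln N'.$$

*Step 1: each color class of $B$ is informative.* We show that, for each $i\in[6]$,

$$I(\pi_X;B_i\mid\mathcal C)\ge\Phi'/2-9\,\mathbb E|S|.\tag{6}$$

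For $l\in[6]$, let $T_l=B_i\cup(S'\cap\chi^{-1}(l))$. Given $\tau$, the set $T_l$ contains each label of $S$ independently with probability $1/6$. No $a\in X$ is fragile in $S$. So, given $\tau$, each $a\in X$ is unexposed in $T_{\chi(a)}$ with probability at least $1/2$. Thin these unexposed labels with additional coins to obtain a set $Z\subseteq X$ satisfying

$$\Pr(a\in Z\mid\tau)=1/2\quad\text{for every }a\in X.$$

We bound $H(\pi_X\mid\mathcal C,B_i)$ by describing $Z$, then $\pi_Z$, then $\pi_{X\setminus Z}$.

First, $H(Z\mid\mathcal C,B_i)\le\mathbb E|X|\ln2\le\mathbb E|S|$.

Second, $(\mathcal C,B_i)$ determines all the sets $T_l$. Every $a\in Z\cap\chi^{-1}(l)$ satisfies $\mu(G_a\cap U(T_l))\ge\beta_a/2\ge1/(2N')$. Apply Lemma C.2 once for each $l$, and use $\mathbb E\sum_l|T_l|=\mathbb E|S|$. This gives

$$H(\pi_Z\mid\mathcal C,B_i,Z)\le\tfrac12\mathbb E|X|\ln N'+8\,\mathbb E|S|.$$

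Third, for $a\in X$, let $e^{-\iota_a}$ be the conditional probability of the actual value $\pi(a)$, given $S'$, $X$ and the values of $\pi$ on smaller elements of $X$. Each $\iota_a$ is a function of $\tau$, and $\mathbb E\sum_{a\in X}\iota_a=H(\pi_X\mid\mathcal C)$. Given $\mathcal C$, $Z$ and $\pi_Z$, generate the missing values in increasing order of $a$ from these conditional laws, defined arbitrarily on impossible histories. This procedure produces the true $\pi_{X\setminus Z}$ with probability $\exp(-\sum_{a\in X\setminus Z}\iota_a)$. Entropy is at most cross-entropy, so

$$H(\pi_{X\setminus Z}\mid\mathcal C,B_i,Z,\pi_Z)\le\mathbb E\sum_{a\in X\setminus Z}\iota_a=\tfrac12H(\pi_X\mid\mathcal C).$$

Subtracting the three bounds from $H(\pi_X\mid\mathcal C)$ proves (6).

*Step 2: $B$ has a short description.* For any random $Y\subseteq[k]$ and any $\kappa>0$,

$$H(Y)\le\mathbb E|Y|\ln(k/\kappa)+\kappa.\tag{7}$$

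This follows by comparison with the law $(\kappa/k)^{|Y|}(1+\kappa/k)^{-k}$. Describing $X$ inside $S'$ costs at most $\mathbb E|S|$, and $\chi$ is independent of $\tau$. Hence (6) and (7) give

$$\begin{aligned}H(B\mid S',\pi_{S'})&\le\mathbb E|S|+H(B\mid\mathcal C,\pi_X)\\&\le\mathbb E|S|+\sum_{i=1}^6\big(H(B_i\mid\mathcal C)-I(\pi_X;B_i\mid\mathcal C)\big)\\&\le\mathbb E|B|\ln(k/\kappa)+6\kappa-3\Phi'+55\,\mathbb E|S|.\end{aligned}\tag{8}$$

*Step 3: part of a random permutation has no short description.* A given injection on $s$ labels agrees with $\pi$ with probability $1/(k)_s\le(e/k)^s$. Therefore

$$H(S,\pi_S)\ge\mathbb E|S|(\ln k-1).$$

In the other direction, the chain rule gives

$$H(S,\pi_S)\le H(S')+H(\pi_{S'}\mid S')+H(B\mid S',\pi_{S'})+H(\pi_B\mid S,B).$$

Bound the first term by (7) and the third by (8). By the definition of the potential, the second term is at most $\Phi'+\mathbb E|S'|\ln N$, and the fourth is at most $\Phi+\mathbb E|B|\ln N$. We obtain

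$$\mathbb E|S|(\ln k-1)\le\mathbb E|S|\big(\ln(kN/\kappa)+55\big)+7\kappa+\Phi-2\Phi'.$$

Taking $\kappa=e^{57}N$ proves the lemma. ∎

Divide Lemma C.3 by $N_t$ and sum over $t<D$. Since $2\Phi_{t+1}/N_t=\Phi_{t+1}/N_{t+1}$, the potentials telescope, and

$$\sum_{t<D}\mathbb E|S_t|/N_t\le7e^{57}D.$$

By (5), the accuracy is at most $(96+14e^{57})D/k$. This proves Theorem 5.1. ∎

### C.2 Proof of Theorem 5.2

For $k<128$, always predict $A_1$. Otherwise, let $D$ be the largest power of two with $32\cdot4^D\le k$, so that $D=\Theta(\log k)$. Let $\nu(u)$ be the exponent of $2$ in $u$, and define

$$M_0=16,\qquad M_u=2^{\nu(u)+1}M_{u-1}\quad(1\le u<D).$$

Since $\sum_{1\le u<D}(\nu(u)+1)\le2D$, every $M_u$ is at most $k/2$.

Put $k_{-1}=0$ and $k_t=M_t/16$. The block $P_t=\{k_{t-1}+1,\dots,k_t\}$ has at least $M_t/32$ elements. Write $a\equiv_ub$ when the token indices $a$ and $b$ are congruent modulo $M_u$. This implies $a\equiv_vb$ for all $v\le u$.

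**The logits.** For $0\le u,t<D$, define the tests

$$V_u(a)=\mathbf 1[a\equiv_uy]-\sum_{i\le k_{u-1}}\mathbf 1[a\equiv_uQ_i],\qquad W_t(a)=\sum_{i\in P_t}\mathbf 1[a=A_i].$$

For a dyadic interval $[l,r)\subseteq[0,D)$, define a list of tests recursively:

$$\mathcal L[l,l+1)=(W_l),\qquad\mathcal L[l,r)=\big(V_u,\ \mathcal L[l,u),\ \mathcal L[u,r)\big)\quad\text{for }r-l\ge2,\ u=\tfrac{l+r}2.$$

Give the $j$-th test of $(V_0,\mathcal L[0,D))$ weight $(k+2)^{-j}$, and let the logit of $a$ be the weighted sum. Lemma A.1 realizes these logits. All tests take integer values in $[-k,1]$, so the prediction maximizes them lexicographically. We call the labels tied for the maximum so far the **survivors**.

**Correctness.** Let $c\in P_t$ and $a^*=A_c$. Let $\mathcal U$ be the set of midpoints of the dyadic subintervals of $[0,D)$ that contain $t$ and have length at least two. Suppose that:

1. $a^*\equiv_ty$;
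2. for every $u\in\mathcal U$ and every $i\le k_{u-1}$ with $i\ne c$, we have $Q_i\not\equiv_ua^*$ and $A_i\not\equiv_ua^*$;
3. for every $i\in P_t\setminus\{c\}$, we have $A_i\not\equiv_ta^*$.

We claim that whenever a list $\mathcal L[l,r)$ with $t\in[l,r)$ begins, $a^*$ is a survivor and all survivors are $\equiv_la^*$. The test $V_0$ and condition 1 establish this for $[0,D)$. For the inductive step, let $u$ be the midpoint of $[l,r)$.

If $t<u$, then $c\le k_{u-1}$, so the term $i=c$ cancels the first term of $V_u$. Hence $V_u\le0$ everywhere, and $V_u(a^*)=0$ by condition 2. The claim follows for $[l,u)$.

If $t\ge u$, then $c>k_{u-1}$, and conditions 1 and 2 give $V_u(a^*)=1$. This is the largest possible value, so all survivors are now $\equiv_ua^*$. The tests in $\mathcal L[l,u)$ remove none of them: each $V_v$ with $v<u$ is constant on them, and each $W_v$ with $v<u$ vanishes on them by condition 2. The claim follows for $[u,r)$.

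When $W_t$ is reached, condition 3 makes $a^*$ the only survivor.

**Probability.** Both vocabularies have at least $2M_u$ tokens for every $u$. Hence condition 1 has probability at least $1/(2M_t)$. Given $Q_c$ and $A_c$, any other question or answer lies in a prescribed class modulo $M_u$ with probability at most $2/M_u$. The elements of $\mathcal U$ have distinct values of $\nu$. So the conditional probability that condition 2 or 3 fails is at most

$$\sum_{u\in\mathcal U}\frac{4k_{u-1}}{M_u}+\frac{2k_t}{M_t}=\frac14\sum_{u\in\mathcal U}2^{-\nu(u)-1}+\frac18\le\frac38.$$

The accuracy is therefore at least

$$\frac1k\sum_{t<D}\frac{M_t}{32}\cdot\frac1{2M_t}\cdot\frac58\ge\frac D{128k}.\qquad∎$$

## D Proofs for Section 5.2

### D.1 The Upper Bound in Theorem 5.3

Use the reduction of Appendix B. Separating the contribution of the question list in each head, the logit of $a$ has the form

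$$r_a+\sum_{i=1}^m\frac{v_{i,a}(y,\tau)+w_{i,a}(\sigma)}{\gamma_i(y,\tau)+z_i(\sigma)},\tag{9}$$

with positive denominators. We use Warren's bound in the form given by Goldberg and Jerrum (1995): $M\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(8edM/v)^v$ sign vectors in $\{-,0,+\}^M$.

Let $\theta(\sigma,c)$ be the probability over $\tau$ that the prediction is correct.

**Lemma D.1.** *For $1/k\le\theta\le1$, we have $\mathbb E_\sigma\#\{c:\theta(\sigma,c)\ge\theta\}=O(m\log^3k/\theta)$.*

The upper bound follows by integrating over $\theta\in[1/k,1]$, since smaller values of $\theta$ contribute at most one correct answer.

*Proof.* Put $s=\lceil80\log_2k/\theta\rceil$ and $\ell_0=64s\ln k$. For every question $y$ we keep a list $L_y$ of candidate positions, initially $[k]$. All lists have a common size $\ell$. While $\ell\ge\ell_0$, perform the following round.

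1. Draw a uniform set $S$ of $s$ labels.
2. For each $y$, draw $\lfloor\ell/2\rfloor$ independent uniform permutations $\tau$ subject to $S\subseteq\tau(L_y)$.
3. For each such $\tau$, find the label $a\in S$ that the model ranks first on query $y$ and context $(\sigma,\tau)$. Put $\tau^{-1}(a)$ in the new list for $y$.
4. Pad each new list to size $\lfloor\ell/2\rfloor$ by a fixed rule.

There are at most $\log_2k$ rounds. We draw the randomness in advance, independently of $\sigma$, for every round, question and possible list. Let $Y$ count the questions $y$ whose final list contains $\sigma^{-1}(y)$.

*Few questions can be located.* Fix the randomness and the current lists. If a round takes place, then $s\le k$. After clearing denominators in (9), the next lists are determined by the signs of at most $k^4$ polynomials of degree at most $m$. Their variables are the $(s+1)m$ numbers $z_i(\sigma)$ and $w_{i,a}(\sigma)$ with $a\in S$. Apply Warren's bound with $M=k^4$ in each round. As $\sigma$ varies, the number $\Gamma$ of final families of lists satisfies $\ln\Gamma=O(sm\log^2k)$.

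For one fixed family with lists of size at most $\ell_0$, the corresponding count $Y'$ satisfies

$$\mathbb E_\sigma\binom{Y'}j\le\binom kj\frac{\ell_0^j}{(k)_j}=\frac{\ell_0^j}{j!}.$$

Summing over $j$ and over families gives $\mathbb E_\sigma2^Y\le\Gamma e^{\ell_0}$. Hence

$$\mathbb EY=O(m\log^3k/\theta).\tag{10}$$

*Reliably answered questions are located.* Fix $\sigma$ and $c$ such that $E=\{\tau:\text{the prediction is correct}\}$ has probability at least $\theta$. By (10), it suffices to show that $c$ stays in $L=L_{\sigma(c)}$ through all rounds with probability at least $1/2$.

Consider a round that starts with $c\in L$. A sample $\tau$ keeps $c$ whenever $\tau\in E$ and $\tau(c)\in S$. Let $p(S)$ be the conditional probability of this event given $S$. We may equivalently sample $\tau$ uniformly and then $S$ uniformly inside $\tau(L)$. Thus $\mathbb Ep\ge\theta s/\ell$.

Let $\mathsf U$ be the uniform law of $S$, and let $\mathsf P$ have density $p/\mathbb Ep$ with respect to $\mathsf U$. Then $\mathsf P$ is the law of $\{\xi_0,\dots,\xi_{s-1}\}$, where $\tau$ is uniform on $E$, $\xi_0=\tau(c)$, and $\xi_1,\dots,\xi_{\ell-1}$ lists $\tau(L\setminus\{c\})$ in random order. Let $\mathsf Q$ be the law obtained by keeping $\xi_0$ and choosing the other $s-1$ labels uniformly. We compare $\mathsf P$ with $\mathsf U$ through $\mathsf Q$.

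For $1\le j<\ell$, put $\delta_j=\ln(k-j)-H(\xi_j\mid\xi_0,\dots,\xi_{j-1})$. The sequence $\xi$ has density at most $1/\theta$ with respect to a uniform sequence of distinct labels. The chain rule therefore gives $\sum_j\delta_j\le\ln(1/\theta)\le\ln k$.

The $\delta_j$ are nondecreasing. Indeed, given $\xi_0,\dots,\xi_{j-1}$, the variables $\xi_j$ and $\xi_{j+1}$ have the same law $\rho$ on $k-j$ labels and are never equal. Their mutual information is thus at least

$$-\ln\Big(1-\sum_a\rho(a)^2\Big)\ge\ln\frac{k-j}{k-j-1},$$

which gives $\delta_{j+1}\ge\delta_j$. It follows that

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\sum_{j<s}\delta_j\le\frac{s\ln k}\ell.$$

The density of $\mathsf Q$ at $S$ is the average over $a\in S$ of the numbers $k\Pr(\xi_0=a)$. These numbers lie in $[0,1/\theta]$ and have mean $1$ over $a\in[k]$. The variance bound for sampling without replacement gives $\chi^2(\mathsf Q\|\mathsf U)\le1/(\theta s)$.

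Squared Hellinger distance is bounded by each of these two divergences. By the triangle inequality,

$$\mathbb E_{\mathsf U}\Big(\sqrt{p/\mathbb Ep}-1\Big)^2\le\frac{2s\ln k}\ell+\frac2{\theta s}.$$

The probability that $p(S)<\mathbb Ep/4$ is at most four times this bound. For any other $S$, all samples fail to keep $c$ with probability at most $e^{-\theta s/12}\le12/(\theta s)$. So the round loses $c$ with probability at most $8s\ln k/\ell+20/(\theta s)$. Summing over the rounds gives at most

$$\frac{16s\ln k}{\ell_0}+\frac{20\log_2k}{\theta s}\le\frac12.\qquad∎$$

### D.2 The Construction in Theorem 5.3

One head can output $A_1$. For $m\ge4$, put $j=\lfloor(m-1)/3\rfloor$. We answer every query with $c\le j$.

For each $i\le j$, use three heads. Their scores are a position term plus a token term, which is $\ln q$ on question token $q$ and zero on other tokens. Choose the position terms so that the unnormalized weight on $A_i$ is $1$, and the weights on the tokens $Q_i$ and $y$ are $(2Q_i,0)$, $(0,2y)$ and $(Q_i,y)$ in the three heads. All other weights are zero. The values are the one-hot answer codes, multiplied by $-1$, $-1$ and $2$ respectively. One further head adds $1$ to the logits of $A_1,\dots,A_j$.

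For $i\le j$, the logit of $A_i$ is then

$$1-\Big(\frac1{1+2Q_i}+\frac1{1+2y}-\frac2{1+Q_i+y}\Big).$$

By strict convexity, this is at most $1$, with equality exactly when $Q_i=y$. All other logits are zero. The winning inequalities are strict and finitely many, so they persist when the zero weights are replaced by sufficiently small positive ones. ∎

## E Proofs for Section 5.3

**The upper bound.** We use only the form (2), of which (1) is a special case. Fix $y$. For each $c$, independently draw a uniform $\sigma_c$ with $\sigma_c(c)=y$. Let $L$ count the positions $c$ for which the prediction on $(\sigma_c,\tau,c)$ is correct. The accuracy conditional on $y$ is $\mathbb EL/k$.

Fix the $\sigma_c$, and apply Lemma B.2 with $F(c,a)=g(y,\sigma_c,a)$ and $p=h(y,\tau,\cdot)$. Between any $j$ positions and any $j$ labels there is at most one realizable bijection. Hence

$$\mathbb E\binom Lj\le\frac{\binom kj^2}{(k)_j}\le\frac{k^j}{(j!)^2},\qquad\mathbb E\,5^L\le\sum_j\frac{(4k)^j}{(j!)^2}\le e^{4\sqrt k}.$$

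By Jensen's inequality, $\mathbb EL\le4\sqrt k/\ln5<2.49\sqrt k$.

**The ReLU construction.** Put $s=\lfloor\sqrt k\rfloor$. Lemma A.1 realizes the logits

$$\mathbf o[a]=\sum_{i=1}^k\mathbf 1[a\equiv i\bmod s]\,\big(2\cdot\mathbf 1[Q_i=y]+\mathbf 1[A_i=a]\big).$$

Call a residue $\rho$ good if $i\equiv A_i\equiv\rho$ for some $i$. For a good residue, all queries with $c\equiv\rho$ receive the same prediction, which is one such $A_i$. This prediction is correct for $c=i$. A residue fails to be good with probability at most

$$(1-1/s+1/k)^{\lfloor k/s\rfloor}=e^{-1}+o(1).$$

So the accuracy is at least $(1-e^{-1}-o(1))s/k$.

**Two softmax heads.** In the first head, let the score be a position term plus $\ln2$ times the inner product of the token codes. Choose the position terms so that $Q_i$ has unnormalized weight $i\,2^{\mathbf 1[Q_i=y]}$ and $A_i$ has weight $i$. The other weights are constants. The denominator is then $Z+c$ for a constant $Z>0$. With negated one-hot answer codes as values, this head adds $-i/(Z+c)$ to the logit of $A_i$.

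The second head attends by position alone. It adds $\rho_i$ to the logit of $A_i$, where

$$\rho_1=1,\qquad\rho_{i+1}=\rho_i+\frac1{Z+i+1/2}.$$

Then $\mathbf o[A_{i+1}]-\mathbf o[A_i]=\frac1{Z+i+1/2}-\frac1{Z+c}$, which is positive for $i<c$ and negative for $i\ge c$. Moreover $\mathbf o[A_1]>0$, while absent answers have logit zero. The prediction is always $A_c$. This proves Theorem 5.4. ∎

## F Proof for Section 5.4

As in Lemma B.1, the logits of a ReLU layer, now over the full vocabulary, have the form $\mathbf o[a]=g(y,Q,a)+h(y,A,a)$. Let $c'$ be an independent uniform index.

The triples $(y,Q,A_c)$ and $(y,Q,A_{c'})$ have the same law, because in both the last entry is a uniform answer independent of $(y,Q)$. The triples $(y,A,A_c)$ and $(y,A,A_{c'})$ also have the same law, because $y$ is independent of $(A,c)$. Hence $\mathbb E\,\mathbf o[A_c]=\mathbb E\,\mathbf o[A_{c'}]$.

The expected loss $\mathbb E\big[\ln\sum_ae^{\mathbf o[a]}-\mathbf o[A_c]\big]$ is therefore unchanged if the target is replaced by $A_{c'}$. Given the prompt, this new target is uniform on the $k$ answers. Its cross-entropy is $\ln k$ plus the divergence in Proposition 5.5. ∎
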